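# A sharp threshold for lagged nonparametric regression with truncated, censored and nearly independent lifetimes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Under left truncation, consecutive records need not come from consecutive subjects. We ask when the lagged regression function $m(x)=E(\phi(Y_{i+1})\mid X_i=x)$, or its derivative, can still be estimated at the complete-data rate $n^{-\rho/2}$ from left truncated and right censored records. The population is stationary and mixes fast enough, and its lifetimes lie in a small fixed neighbourhood of an i.i.d. sequence. The truncation and censoring times are i.i.d. and independent of the population. We also impose a finite follow-up, a positivity condition, and boundedness and mean-square smoothness of the conditional covariate density.

In this setting the rate is attainable if and only if $\Psi(\rho)<1$, where $\Psi$ is an explicit integral determined by the marginal laws. The criterion comes from the exact spectral law of the information operator at serial independence, which is given by a subordinator stopped at an exponential time. For $\Psi(\rho)<1$ we construct rate-optimal, asymptotically normal estimators. For $\Psi(\rho)>1$ every estimator loses a power of $n$.

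**Keywords:** Asymptotic normality; lagged regression; information operator; minimax rate; truncated and censored data; α-mixing.

## 1. INTRODUCTION

Regression for a dependent sequence $(X_i,Y_i)$ is often carried out in order to forecast. The target is then

$$m(x)=E(\phi(Y_{i+1})\mid X_i=x), \tag{1}$$

where $\phi$ is known. Powers give conditional moments, and indicators give the conditional distribution function (df). With complete data, (1) is an ordinary regression on the pairs $(X_i,Y_{i+1})$. Under smoothness $s$, the optimal rate for its $k$th derivative is $n^{-\rho/2}$ with $\rho=2(s-k)/(2s+1)$; see Stone (1980) and Bosq (1998).

For incomplete data, the same-subject regression $E(\phi(Y_i)\mid X_i=x)$ was treated by Ould-Saïd and Lemdani (2006) and Liang et al. (2009) under truncation, and by El Ghouch and Van Keilegom (2008) under censoring. Liang, de Uña-Álvarez and Iglesias-Pérez (2011), our starting point, handled left truncated and right censored (LTRC) α-mixing data by smoothing one synthetic response per record. That method does not reach (1). An unknown number of subjects is lost between two records, and the chance of losing each depends on its lifetime.

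The closest results concern erasures and deletions.

- For a constant retention probability $p<1/2$, Polyanskiy et al. (2017), building on Moitra and Saks (2013), found the squared error $n^{-p/(1-p)}$, up to logarithms, in lossy population recovery. Their tool is the three-lines theorem, and our contour integral is an infinite-dimensional version of that idea.
- Chen et al. (2020) and Mazooji and Shomorony (2022) recover subword counts of a string after deletions at a constant rate.
- Hartung et al. (2017) allow the retention probability to depend on the symbol, but thin the data further to the smallest such probability.

We determine the exact effect of unequal retention near serial independence. Without censoring, let $p=L(Y)$ be the retention probability of a subject, where $L$ is the truncation df. Under the assumptions of Section 3, the complete-data rate is attainable exactly when

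$$\Psi(\rho)=\frac{\sin\pi\rho}{\pi}\int_0^\infty\frac{t^\rho}{(1+t)^2}\,\frac{E\{(1-p)/(1+tp)\}}{E\{p/(1+tp)\}}\,dt<1. \tag{2}$$

With censoring the same formula holds for another law of $p$. The threshold is thus a function of the whole retention law, and is not set by its minimum or its mean. As far as we know, neither (2) nor the spectral formula behind it has appeared before. The proof of that formula uses linear fractional maps acting on reproducing kernels, a device from the theory of composition operators (Cowen and MacCluer, 2000). Section 2 defines the estimators, Section 3 states the results and Section 4 proves them.

Let $(X_i,Y_i)$, $i\in\mathbb Z$, be stationary with values in $[0,1]\times[a,b]$. Let $T_i$ and $W_i$ be truncation and censoring times with dfs $L$ and $G$, all independent of each other and of the population. Put

$$Z_i=\min(Y_i,W_i),\quad \delta_i=I(Y_i\le W_i),\quad I_i=I(T_i\le Z_i),\quad \theta=EI_i,\quad \bar G=1-G.$$

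Subject $i\ge1$ is recorded when $I_i=1$. The data are the first $n$ records $(\tilde X_i,\tilde Z_i,\tilde T_i,\tilde\delta_i)$, in their original order and without the population indices.

The mixing coefficient $\alpha(j)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by $(X_i,Y_i)_{i\le0}$ and $B$ determined by $(X_i,Y_i)_{i\ge j}$. Adjoining the $(T_i,W_i)$ does not change it.

## 2. ESTIMATORS

Fix a reference triple $(F,L_0,G_0)$ of lifetime, truncation and censoring laws. It serves as a tuning parameter, and the true laws need only be near it. We assume throughout:

$(\mathcal H)$: $(\mathcal H1)$ $F$ is carried by $[a,b]$ and $F\{b\}>0$. The function $\phi$ is bounded and not $F$-a.s. constant.

$(\mathcal H2)$ $L_0(a)>0$ and $L_0(b)=1$. The df $G_0$ is continuous, $G_0(a)=0$ and $G_0(b)<1$.

The atom at $b$ represents subjects alive at the end of follow-up.

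Consider one subject with the reference laws, and let $O=(Z,T,\delta)$. Write $\langle g,g'\rangle=\int gg'\,dF$, without conjugation, and let $H_0$ be the space of centred functions in $L^2(F)$. Put $\phi_0=\phi-\langle1,\phi\rangle$ and $Rg(t)=E(g(Y)\mid Y>t)$. For a recorded subject, $E(g(Y)\mid O)$ equals $g^*(O)=\delta g(Z)+(1-\delta)Rg(Z)$. Define

$$\Pi g(y)=E(Ig^*(O)\mid Y=y)=L_0(y)\bar G_0(y)g(y)+\int_{[a,y)}L_0\,Rg\,dG_0. \tag{3}$$

Since $\langle g,\Pi g'\rangle=E(Ig^*g'^*)$, the operator $\Pi$ is self-adjoint with spectrum in $[\ell,1]$, where $\ell=L_0(a)\bar G_0(b)$.

Let $p$ have the law given by $E\varphi(p)=\langle1,\varphi(\Pi)1\rangle$. Its mean $\theta_0$ is the reference probability of being recorded, and without censoring $p$ has the law of $L_0(Y)$. Define $\Psi(\rho)$ by the integral in (2) for $0<\rho<1$, and put $\Psi(1)=Ep^{-1}-1$. Lemma 1 below shows that $\Psi$ is continuous and nondecreasing.

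Next set

$$D(g)=\theta_0^{-1}E((1-I)g(Y)),\qquad Mg=\Pi(g+D(g)),\qquad e_*=\theta_0^{-1}\Pi1-1.$$

The map $M$ preserves means and positivity, and $M1=1+e_*$. For real $e\in H_0$ we have $D(e)=-\langle e_*,e\rangle$ and $\langle e,Me\rangle=\min_t\langle e-t,\Pi(e-t)\rangle$. On $H_0$ it is self-adjoint with spectrum in $[\ell,1]$. Let $\mu$ be its spectral measure at $e_*$. For $\omega\in\mathbb C$ put

$$\psi_\omega=1+\frac{1-M^\omega}{1-M}e_*,\qquad u_\omega=1+\frac{1-\theta_0}{\theta_0}\,\omega+\int\frac{1-p^\omega-\omega(1-p)}{(1-p)^2}\,\mu(dp),\qquad z_\omega=1-\frac{\psi_\omega}{u_\omega}, \tag{4}$$

with the ratios extended by continuity at $1$. Note that $z_0=0$.

Fix $x\in(0,1)$, $k\in\{0,1\}$, $s>k$ and $\rho=2(s-k)/(2s+1)$. For the rest of this section suppose that $\Psi(\rho)<1$. Choose $\kappa\in(\rho,1)$ with $\Psi(\kappa)<1$ and $\varepsilon=(2s+1)(\kappa-\rho)/4<1/2$. Let $\mathcal R$ be the rectangle

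$$-\kappa/2\le\Re\omega\le(1-\kappa)/2,\qquad|\Im\omega|\le(\kappa-\rho)^{-1/2},$$

and let $\mathcal C$ be its right side, oriented upwards. Lemma 1 shows that $u_\omega\ne0$ on $\mathcal R$. The function $\chi(\omega)=(2s+1)\{\omega+(\kappa-\rho)\omega^2\}$ satisfies

$$\Re\chi\le k+\tfrac12-\varepsilon\ \text{ on }\mathcal C,\qquad \Re\chi\le-(s-k)-\varepsilon\ \text{ on the other three sides}. \tag{5}$$

With $\beta_\omega=R\,\Pi^{-1}(1-z_\omega)$, define the record weights

$$w_\omega[L,G]=1-(1-\delta)\beta_\omega(Z)-\delta\,\frac{1-z_\omega(Z)-\int_{[a,Z)}L\beta_\omega\,dG}{L(Z)\bar G(Z)},\qquad \Phi[L,G]=\frac{\delta\phi(Z)}{L(Z)\bar G(Z)}.$$

When $L$ and $G$ are the true laws, direct integration gives

$$E(1-I+Iw_\omega\mid Y)=z_\omega(Y),\qquad E(I\Phi\mid Y)=\phi(Y). \tag{6}$$

A product of $w_\omega$ over consecutive records therefore estimates a product of $z_\omega$ over consecutive subjects, lost or not. The choice $\omega=0$ isolates the next subject, but may give infinite variance. We use $\omega\in\mathcal C$ instead, and return to $0$ by Cauchy's formula.

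Estimate the truncation and censoring laws by

$$\hat L(t)=\frac{\#\{i:\tilde T_i\le t,\ \tilde Z_i=b\}}{\#\{i:\tilde Z_i=b\}},\qquad 1-\hat G(t)=\exp\Big(-\sum_i\frac{(1-\tilde\delta_i)I(\tilde Z_i\le t)}{\#\{j:\tilde T_j\le\tilde Z_i\le\tilde Z_j\}}\Big).$$

Let $\hat w_i(\omega)$ and $\hat\Phi_i$ be the weights of record $i$ computed with $(\hat L,\hat G)$. Define synthetic responses backwards by

$$\hat\Gamma_n=0,\qquad\hat\Gamma_{i-1}(\omega)=\hat\Phi_i+\hat w_i(\omega)\hat\Gamma_i(\omega).$$

Let $K$ be bounded and supported in $[-1,1]$, with $\int u^jK(u)\,du=I(j=k)$ for integers $0\le j<s$. Put $K_h(u)=h^{-k-1}K(u/h)$ and

$$\mathcal K(\omega,u)=\sum_{l\ge0}2^{l\chi(\omega)}\{K_{2^l}(u)-K_{2^{l+1}}(u)\},\qquad \hat Q_i(u)=\Re\,\frac1{2\pi\mathrm i}\int_{\mathcal C}\hat\Gamma_i(\omega)\mathcal K(\omega,u)\frac{d\omega}{\omega}. \tag{7}$$

For a bandwidth $h$, set

$$\hat r_k=\frac1{nh^{k+1}}\sum_{i=1}^n\frac{\hat Q_i((\tilde X_i-x)/h)}{\hat L(\tilde Z_i)},\qquad \hat v_k=\frac1n\sum_{i=1}^n\frac{K_h(\tilde X_i-x)}{\hat L(\tilde Z_i)}.$$

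For $k=0$, the estimator is the Nadaraya–Watson ratio $\hat m^{(0)}=\hat r_0/\hat v_0$.

For $k=1$, choose $s'\le s$ such that $\rho'=2s'/(2s'+1)$ lies in $(\rho,\kappa)$. Let $\check m$ and $\check v$ be $\hat m^{(0)}$ and $\hat v_0$ built for smoothness $s'$ with bandwidth $n^{-1/(2s'+1)}$. Then put $\hat m^{(1)}=(\hat r_1-\check m\hat v_1)/\check v$. An estimator is set to $0$ if a denominator vanishes.

## 3. MAIN RESULTS

Below, $C$ and $c$ are positive constants that may change between occurrences. Fix $C_0\ge\max(4,1/F\{b\})$. For $\eta\ge0$ and $\lambda>1$, let $\mathcal P(\eta,\lambda)$ be the class of models satisfying the following conditions.

(A1) $\alpha(j)\le C_0j^{-\lambda}$.

(A2) For every $j$, the law of $(Y_1,\dots,Y_j)$ is at most $C_0(1+\eta)^jF^{\otimes j}$. Also $P(Y_0=b)\ge1/C_0$.

(A3) The pair $(L,G)$ satisfies $(\mathcal H2)$ and is uniformly within $\eta$ of $(L_0,G_0)$ on $[a,b]$.

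(A4) Given all the lifetimes, $X_0$ has a density $q(\cdot)$, and each pair $(X_0,X_j)$, $j\ge1$, has a joint density. All these densities are bounded by $C_0$. The marginal density $v=Eq$ satisfies $v(x)\ge1/C_0$.

(A5) As a map from $[0,1]$ to $L^2(P)$, $u\mapsto q(u)$ lies in the Hölder ball of order $s$ and radius $C_0$.

Condition (A2) covers stationary Markov chains whose transition density with respect to $F$ is at most $1+\eta$. The dependence between covariates and lifetimes need not be weak. Under these conditions $m=r/v$, where $r(u)=E(\phi(Y_1)q(u))$.

Let $\mathbf Y=(Y_1,Y_2,\dots)$ be i.i.d. with law $F$, and let $\mathbf O$ be the sequence of records $(Z,T,\delta)$ that it produces under $(L_0,G_0)$. The information operator, in the sense of van der Vaart (1991), is

$$\mathcal Ig=E\{E(g(\mathbf Y)\mid\mathbf O)\mid\mathbf Y\},\qquad g\in L^2(F^{\mathbb N}).$$

It is self-adjoint and $0\le\mathcal I\le1$. Put $f=\phi_0(Y_1)$, and use $\langle\cdot,\cdot\rangle$ on this space too.

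**Theorem 1.** *Assume $(\mathcal H)$. There is a subordinator $S$ with bounded jumps and $Ee^{\tau S_t}=e^{t\Psi(\tau)}$, $0<\tau\le1$, such that the spectral measure of $\mathcal I$ at $f$ is $\|\phi_0\|^2$ times the law of*

$$U\exp(-S_{\mathcal E}).$$

*Here $S$, $\mathcal E$ and $U$ are independent, $\mathcal E$ is standard exponential, and $U$ follows the normalized spectral measure of $M$ at $\phi_0$. Consequently, for $0<\tau\le1$,*

$$\mathcal J(\tau):=\langle f,\mathcal I^{-\tau}f\rangle=\begin{cases}\dfrac{\langle\phi_0,M^{-\tau}\phi_0\rangle}{1-\Psi(\tau)},&\Psi(\tau)<1,\\[2mm] \infty,&\Psi(\tau)\ge1.\end{cases}$$

Let $Q_i(u)$ be the analogue of (7) for subject $i$ of the population, computed with the true $(L,G)$ from all later records. Set

$$\sigma^2=\frac{\theta}{v(x)^2}\int E\Big[\frac{q(x)}{L(Z_0)}\{Q_0(u)-m(x)K(u)\}^2\Big]du.$$

**Theorem 2.** *Assume $(\mathcal H)$ and $\Psi(\rho)<1$. Let $h=n^{-\gamma}$ with $1/(2s+1)\le\gamma<1/(2k+1)$. There are $\eta>0$ and $\lambda<\infty$, not depending on $C_0$, such that:*

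*(i) $\hat m^{(k)}-m^{(k)}(x)=O_p((nh^{2k+1})^{-1/2})$ uniformly over $\mathcal P(\eta,\lambda)$.*

*(ii) For each model in $\mathcal P(\eta,\lambda)$ we have $\sigma^2<\infty$, and there is a deterministic $b_n=O(h^{s-k})$ with*

$$(nh^{2k+1})^{1/2}\{\hat m^{(k)}-m^{(k)}(x)-b_n\}\xrightarrow{\mathcal D}N(0,\sigma^2).$$

**Theorem 3.** *Assume $(\mathcal H)$ and let $\lambda>1$. For a sequence $A_n$, consider the statement*

$$\liminf_n\ \inf_{\hat m}\ \sup_{\mathcal P(0,\lambda)}P\big(|\hat m-m^{(k)}(x)|\ge A_nn^{-\rho/2}\big)\ge1/3, \tag{8}$$

*where $\hat m$ ranges over all estimators.*

*(i) There is $c=c(s,k)>0$ such that (8) holds for every constant $A_n=A<c\,\mathcal J(\rho)^{1/2}$. In particular it holds for every $A$ when $\Psi(\rho)\ge1$.*

*(ii) If $\Psi(\rho)>1$, then (8) holds with $A_n=n^{c'}$ for some $c'>0$.*

*Both bounds use only models with i.i.d. lifetimes and the known laws $F,L_0,G_0$.*

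Call a rate *attainable* on a class if some estimator has an error of that order in probability, uniformly over the class.

**Corollary 1.** *Under $(\mathcal H)$, the complete-data rate $n^{-\rho/2}$ for $m^{(k)}(x)$ is attainable on $\mathcal P(\eta,\lambda)$ for some $\eta>0$ and $\lambda<\infty$ if and only if $\Psi(\rho)<1$. In any case, each rate $n^{-\tau/2}$ with $0<\tau\le\rho$ and $\Psi(\tau)<1$ is attainable on such a class.*

This follows from Theorem 3(i) and from Theorem 2(i), applied with the smoothness $s''\le s$ for which $2(s''-k)/(2s''+1)=\tau$.

**Remark 1.** By polar decomposition, a square-integrable function of $\mathbf O$ with conditional mean $\phi(Y_1)$ given $\mathbf Y$ exists if and only if $\mathcal J(1)<\infty$. Without censoring this reads

$$\int dF/L_0<2.$$

For the marginal law, the condition in Woodroofe (1985) is only that this integral be finite. Corollary 1 shows that the complete-data rate can survive after unbiased synthetic responses of finite variance have ceased to exist.

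**Remark 2.** Since $\theta_0\le(1+t)E\{p/(1+tp)\}\le1$, formula (2) gives

$$Ep^{-\rho}-1\le\Psi(\rho)\le(Ep^{-\rho}-1)/\theta_0.$$

For a constant $p$ it gives $\Psi(\rho)=\rho(1-p)/p$. The root of $\Psi=1$ is then the exponent of Polyanskiy et al. (2017).

Suppose now that there is no censoring, that a fraction $\varpi$ of the lifetimes is retained with probability $\ell$, and that the rest are always retained. Then $e_*$ is an eigenfunction of $M$ with eigenvalue $\ell/\theta_0$, and

$$\Psi(\rho)=\frac{\varpi}{1-\varpi}\{(\theta_0/\ell)^\rho-1\}.$$

Take $\varpi=0.1$ and $s=2$. For $\ell=0.06$, the rate $n^{-2/5}$ for $m(x)$ is attainable, although $\int dF/L_0>2.5$. For $\ell=0.04$ it is not, but the rate $n^{-1/5}$ for $m'(x)$ still is.

**Remark 3.** When $\Psi(\rho)\ge1$ we bound the minimax rate on both sides but do not determine it. We do not treat strongly dependent lifetimes, or truncation and censoring laws that depend on the covariate.

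## 4. PROOFS

### 4.1. The spectral formula

**Lemma 1.** *For all $\omega,\omega'\in\mathbb C$:*

*(a) $\psi_{\omega+1}=M\psi_\omega$ and $u_{\omega+1}-u_\omega=D(\psi_\omega)$.*

*(b) The number $d_0=(1-\theta_0)/\theta_0-\int(1-p)^{-1}\mu(dp)$ is nonnegative, and*

$$u_\omega=1+d_0\,\omega+\int\frac{1-p^\omega}{(1-p)^2}\,\mu(dp).$$

*(c) $u_{-\tau}=1-\Psi(\tau)$ for $0<\tau\le1$.*

*(d) $u_\omega+u_{\omega'}-\langle\psi_\omega,\psi_{\omega'}\rangle=u_{\omega+\omega'}$ and $u_\omega+u_{\omega'}-\langle\psi_\omega,\Pi^{-1}\psi_{\omega'}\rangle=u_{\omega+\omega'-1}$.*

*(e) $\psi_\omega$ and $M^\omega\phi_0$ are entire functions with values in $L^\infty(F)$.*

*Proof.* (a) The first identity follows from $M1=1+e_*$. Both sides of the second equal

$$\frac{1-\theta_0}{\theta_0}-\int\frac{1-p^\omega}{1-p}\,\mu(dp).$$

(b) For integers $j\ge0$ we have $\psi_j=M^j1\ge0$, so $D(\psi_j)\ge0$. Letting $j\to\infty$ in the last display gives $d_0\ge0$. The formula for $u_\omega$ is then a rearrangement of (4).

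(c) Let $\tau<1$. Insert the expansion

$$\frac1{1+tp}=\frac1{1+t}+\frac{t(1-p)}{(1+t)^2}+\frac{t^2(1-p)^2}{(1+t)^2(1+tp)}$$

into $p^{-\tau}=\pi^{-1}\sin(\pi\tau)\int_0^\infty t^{\tau-1}(1+tp)^{-1}dt$. By (4), this gives

$$1-u_{-\tau}=\frac{\sin\pi\tau}{\pi}\int_0^\infty\frac{t^\tau B(t)}{(1+t)^2}\,dt,\qquad B(t)=\frac{1-\theta_0}{\theta_0}+t\langle e_*,(1+tM)^{-1}e_*\rangle.$$

Put $g=(1+t\Pi)^{-1}1$, $y=\langle1,\Pi g\rangle$ and $g_0=g-\langle1,g\rangle$. Then $\langle1,g\rangle=1-ty$ and $Mg_0=\Pi g-y(1+e_*)$. Hence $(1+tM)g_0=-tye_*$. Since $\langle e_*,g_0\rangle=y/\theta_0-\langle1,g\rangle$, we obtain

$$B(t)=\frac{\langle1,(1-\Pi)g\rangle}{\langle1,\Pi g\rangle},$$

which is the ratio in (2). For $\tau=1$, (4) gives $1-u_{-1}=\lim_{t\to\infty}B(t)=Ep^{-1}-1$.

(d) We have $\langle\psi_\omega,\psi_{\omega'}\rangle=1+\int(1-p^\omega)(1-p^{\omega'})(1-p)^{-2}\mu(dp)$, so (b) gives the first identity. By (a), $\Pi^{-1}\psi_{\omega'}=\psi_{\omega'-1}+u_{\omega'}-u_{\omega'-1}$. This reduces the second identity to the first, because $\langle1,\psi_\omega\rangle=1$.

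(e) As $F\{b\}>0$, (3) shows that $M=L_0\bar G_0+M'$, where $M'$ is bounded from $L^2(F)$ to $L^\infty(F)$. Let $e\in H_0$ be bounded and let $\zeta\notin[\ell,1]$. Then $g=(\zeta-M)^{-1}e$ solves $(\zeta-L_0\bar G_0)g=e+M'g$. So $g$ is bounded and depends continuously on $\zeta$ in $L^\infty(F)$. Now apply Cauchy's formula for functions of $M$, along a contour around $[\ell,1]$ in the right half-plane. ∎

By (b), $u$ is nondecreasing on $\mathbb R$. By (d), whenever $u_{2\Re\omega}>0$ we have $\Re u_\omega>0$ and

$$\|z_\omega\|^2=1-u_{2\Re\omega}/|u_\omega|^2<1. \tag{9}$$

This applies for $\Re\omega\ge0$. It also applies on $\mathcal R$, where $u_{2\Re\omega}\ge1-\Psi(\kappa)$.

*Proof of Theorem 1.* For $z\ge0$ with $\langle1,z\rangle<1$, and for $e\in H_0$, put

$$\mathsf k(z,e)=\sum_{j\ge0}z(Y_1)\cdots z(Y_j)\,e(Y_{j+1}).$$

The series converges absolutely in $L^1$, and $f=\mathsf k(0,\phi_0)$.

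Cut the population into i.i.d. cycles, each consisting of some lost subjects followed by one recorded subject. Given $\mathbf O$, the cycles are independent and each depends only on its own record. Sum over the number of lost subjects, and use

$$\sum_{j\ge0}(\theta_0D(z))^j\theta_0=1/t,\qquad t=1+D(1-z)>0.$$

The product of $z$ over a cycle then has conditional mean $z^*(O)/t$. The part of $\mathsf k$ that falls in the first cycle has conditional mean $\{e^*(O)+D(e)\}/t$. Therefore

$$E(\mathsf k(z,e)\mid\mathbf O)=\sum_{j\ge0}\frac{z^*(O_1)}t\cdots\frac{z^*(O_j)}t\cdot\frac{e^*(O_{j+1})+D(e)}t.$$

Rewrite this series in population indices, giving a lost subject the factor $1$, and condition on $\mathbf Y$. By (3),

$$\mathcal I\,\mathsf k(z,e)=\mathsf k(z^+,Me/t),\qquad z^+=1-\Pi1+\Pi z/t=1-M(1-z)/t.$$

Again $z^+\ge0$ and $\langle1,z^+\rangle<1$. For $z=z_j$, Lemma 1(a) gives $t=u_{j+1}/u_j$. By induction, for integers $j\ge0$,

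$$\mathcal I^jf=\mathsf k(z_j,M^j\phi_0/u_j),\qquad\text{and so}\qquad \langle f,\mathcal I^jf\rangle=\langle\phi_0,M^j\phi_0\rangle/u_j. \tag{10}$$

By Lemma 1(b), $u_\omega-1$ is the Laplace exponent of a subordinator $S$. Its drift is $d_0$, and its Lévy measure is the image of $(1-p)^{-2}\mu(dp)$ under $p\mapsto-\log p$. The jumps are at most $-\log\ell$, so $Ee^{-\omega S_t}=e^{-t(u_\omega-1)}$ for all complex $\omega$.

In particular $Ee^{-jS_{\mathcal E}}=1/u_j$. The moments in (10) are thus those of the measure in the theorem, and a measure on $[0,1]$ is determined by its moments. Finally, Lemma 1(c) gives $Ee^{\tau S_{\mathcal E}}=\int_0^\infty e^{-t(1-\Psi(\tau))}dt$. ∎

We also need (10) at complex powers. The series $\mathsf k(z,e)$ converges in $L^2$ for complex $z$ with $\|z\|<1$, and

$$\langle\mathsf k(z,e),\mathsf k(z',e')\rangle=\frac{\langle e,e'\rangle}{1-\langle z,z'\rangle}.$$

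Put $\mathsf k_\omega=\mathsf k(z_\omega,M^\omega\phi_0/u_\omega)$. For $\Re\omega,\Re\omega'\ge0$, Lemma 1(d) and Theorem 1 give

$$\langle\mathsf k_\omega,\mathsf k_{\omega'}\rangle=\langle\phi_0,M^{\omega+\omega'}\phi_0\rangle/u_{\omega+\omega'}=\langle f,\mathcal I^{\omega+\omega'}f\rangle.$$

Hence $\mathcal I^\omega f\mapsto\mathsf k_\omega$ extends to a linear isometry. It fixes the integer powers, whose span is dense in the cyclic subspace of $f$. Therefore

$$\mathcal I^\omega f=\mathsf k_\omega\qquad(\Re\omega\ge0). \tag{11}$$

### 4.2. Proof of Theorem 2

All bounds are uniform over the class. Put $a_n=(nh^{2k+1})^{-1/2}$.

**Step 1: moments of products.** By Lemma 1(e), the functions $z_\omega$ are uniformly bounded for $\omega\in\mathcal R$. The functions $\beta_\omega$ are uniformly bounded and have uniformly bounded variation. Integration by parts shows that, near $(L_0,G_0)$, the weights $w_\omega[L,G]$ and $\Phi[L,G]$ are bounded and Lipschitz in $(L,G)$ for the supremum norms.

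Put $\xi_i(\omega)=1-I_i+I_iw_\omega[L,G](Z_i,\delta_i)$. Under the reference laws, (3) shows that $1-w_\omega=(\Pi^{-1}(1-z_\omega))^*$. For $\omega\in\mathcal C$, Lemma 1(d) then gives

$$E|\xi_i(\omega)|^2=1-2\Re\frac1{u_\omega}+\frac{\langle\psi_\omega,\Pi^{-1}\psi_{\bar\omega}\rangle}{|u_\omega|^2}=1-\frac{1-\Psi(\kappa)}{|u_\omega|^2}.$$

This is bounded away from $1$ on the compact set $\mathcal C$. Under (A3), $E(|\xi_i|^2\mid Y_i=y)$ changes by $O(\eta)$ uniformly in $y$, again by integration by parts.

The $\xi_i$ are bounded, and independent given the lifetimes. Hence (A2) and (9) provide $\eta>0$, $\epsilon_0>0$ and $\varrho<1$ such that

$$\sup_{\omega\in\mathcal C}\Big\|\prod_{l=1}^j(|\xi_l(\omega)|+\epsilon_0)\Big\|_{2+\epsilon_0}\le C\varrho^j,\qquad \sup_{\omega\in\mathcal R}\Big\|\prod_{l=1}^jz_\omega(Y_l)\Big\|_2\le C\varrho^j. \tag{12}$$

In population indices, the synthetic response behind $Q_i$ is

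$$\Gamma_i(\omega)=\sum_{j\ge0}\xi_{i+1}(\omega)\cdots\xi_{i+j}(\omega)\,I_{i+j+1}\Phi_{i+j+1}.$$

**Step 2: the estimated laws.** Let $N=\lfloor n/\theta\rfloor$, and let $N_n$ be the population index of the $n$th record. Since $\sum\alpha(j)<\infty$, Chebyshev's inequality gives $N_n-N=O_p(n^{1/2})$.

By Rio (2017, Proposition 7.1), the empirical df of $N$ terms of a stationary real sequence satisfies

$$E\|F_N-EF_N\|_\infty^2\le C\Big(1+\sum\alpha(j)\Big)N^{-1}\log^2N.$$

The continuity assumed there is removed by a randomized probability integral transform. Thus all the counts defining $\hat L$ and $\hat G$, divided by $N$, are uniformly within $O_p(n^{-1/2}\log n)$ of their population values.

Every subject with $Z=b$ is recorded, so the population version of $\hat L$ is $L$. For $\hat G$, note that on $[a,b]$

$$P(T\le t\le Z)=L(t)\bar G(t)P(Y\ge t)\ge c,\qquad P(I=1,\delta=0,Z\in dt)=L(t)P(Y>t)\,dG(t).$$

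Their ratio is the hazard measure of $G$, and the first function has bounded variation. Put $\epsilon_n=n^{-1/2}\log^2n$. After an integration by parts we conclude that, with probability tending to one,

$$|N_n-N|\le n\epsilon_n,\qquad \sup_{[a,b]}\big(|\hat L-L|+|\hat G-G|\big)\le\epsilon_n. \tag{13}$$

Let $\Gamma_i^\sharp=\sum_j(j+1)\prod_{l=1}^j(|\xi_{i+l}|+\epsilon_0)$, which has bounded mean by (12). On the event (13), a telescoping bound shows that using $(\hat L,\hat G)$ changes each partial sum of $\Gamma_i$ by at most $C\epsilon_n\Gamma_i^\sharp$.

For $i\le N-2n\epsilon_n$, the terms of $\Gamma_i$ beyond $N_n$ have $j+1\ge1/\epsilon_n$. They too total at most $C\epsilon_n\Gamma_i^\sharp$. For the $O(n\epsilon_n)$ indices with $|i-N|\le2n\epsilon_n$, bound all terms by $C\Gamma_i^\sharp$.

By (5), $|\mathcal K(\omega,u)|\le C(1+|u|)^{-1/2-\varepsilon}$ on $\mathcal C$. By (A4), the conditional mean of $|\mathcal K(\omega,(X_i-x)/h)|$ given all the variables $Y,T,W$ is therefore at most $Ch^{1/2+\varepsilon}$. The total error is thus $O_p(\epsilon_nh^{\varepsilon-k-1/2})=o_p(a_n)$. The same argument applies to $\hat v_k$, and we obtain

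$$\hat r_k=\frac1n\sum_{i\le N}V_i+o_p(a_n),\qquad \hat v_k=\frac1n\sum_{i\le N}V_i'+o_p(a_n), \tag{14}$$

where

$$V_i=\frac{I_i\,Q_i((X_i-x)/h)}{h^{k+1}L(Z_i)},\qquad V_i'=\frac{I_i\,K_h(X_i-x)}{L(Z_i)}.$$

**Step 3: bias.** By (6), the conditional mean of $I_0\Gamma_0(\omega)/L(Z_0)$ given the population is

$$\Gamma^\circ(\omega)=\sum_{j\ge0}z_\omega(Y_1)\cdots z_\omega(Y_j)\phi(Y_{j+1}).$$

By (12), this $L^2$-valued function is bounded and continuous on $\mathcal R$ and holomorphic inside. Also $\Gamma^\circ(0)=\phi(Y_1)$. Cauchy's formula and (5) give

$$\Big\|\frac1{2\pi\mathrm i}\int_{\mathcal C}\Gamma^\circ(\omega)2^{l\chi(\omega)}\frac{d\omega}\omega-\phi(Y_1)\Big\|_2\le C2^{-l(s-k+\varepsilon)}. \tag{15}$$

For every $h'>0$,

$$\Big\|\int K_{h'}(u-x)q(u)\,du-q^{(k)}(x)\Big\|_2\le Ch'^{\,s-k}. \tag{16}$$

For small $h'$ this is Taylor's formula, and otherwise it follows from boundedness.

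If the integral in (15) is replaced by $\phi(Y_1)$, the sum over $l$ in $EV_0$ telescopes to $E\{K_h(X_0-x)\phi(Y_1)\}$. By (15), (16) and the Cauchy–Schwarz inequality, this replacement costs at most

$$C\sum_{l\ge0}(2^lh)^{s-k}2^{-l(s-k+\varepsilon)}\le Ch^{s-k}.$$

Hence

$$EV_0=r^{(k)}(x)+O(h^{s-k}),\qquad EV_0'=v^{(k)}(x)+O(h^{s-k}). \tag{17}$$

**Step 4: variance.** Consider a stationary sequence $U_i=h'^{-1/2}R_i((X_i-x)/h')$. Suppose that $R_i(u)$ depends only on $u$ and on the variables $Y,T,W$ with indices $i,\dots,i+j+1$. Suppose also that $|R_i(u)|\le R_i^\sharp I(|u|\le2)$, with $R_i^\sharp$ a function of the same variables. Put $A=\|R_0^\sharp\|_{2+\epsilon_0}$ and $\vartheta=\epsilon_0/(2+\epsilon_0)$.

For $h'\le1$, (A4) gives $E|U_0|^2\le CA^2$ and $|\mathrm{Cov}(U_0,U_i)|\le Ch'A^2$ for $i\ge1$. For $i>j+1$, Davydov's inequality (Bosq, 1998, Corollary 1.1) gives

$$|\mathrm{Cov}(U_0,U_i)|\le C\alpha(i-j-1)^\vartheta\|U_0\|_{2+\epsilon_0}^2\le C(i-j-1)^{-\lambda\vartheta}h'^{-\vartheta}A^2.$$

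Take $\lambda\ge2+2/\vartheta$ and switch between the two bounds at $i=j+1+h'^{-1/2}$. Then

$$\sum_{i\ge1}|\mathrm{Cov}(U_0,U_i)|\le C(j+1)h'^{1/2}A^2. \tag{18}$$

For $h'>1$ we have $|U_i|\le R_i^\sharp$, and the bounds for $h'=1$ apply. In all cases $\mathrm{Var}(\sum_{i\le N}U_i)\le CN(j+1)A^2$.

Apply this with $h'=2^lh$ to the $j$th term of $\Gamma_i(\omega)$ and the $l$th term of $\mathcal K$. By (5) and (12), that pair of terms contributes to $n^{-1}\sum V_i$ a standard deviation of at most

$$C(j+1)^{1/2}\varrho^j\,2^{l(k+1/2-\varepsilon)}\{n(2^lh)^{2k+1}\}^{-1/2}=C(j+1)^{1/2}\varrho^j2^{-l\varepsilon}a_n. \tag{19}$$

This is summable over $j$ and $l$, uniformly on $\mathcal C$. By Minkowski's inequality, $n^{-1}\sum V_i$ has standard deviation $O(a_n)$, and so does $n^{-1}\sum V_i'$.

Since $h^{s-k}\le a_n$, (14) and (17) give

$$\theta\hat r_k=r^{(k)}(x)+O_p(a_n),\qquad\theta\hat v_k=v^{(k)}(x)+O_p(a_n).$$

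This proves (i) for $k=0$. For $k=1$, apply that case with smoothness $s'$, reducing $\eta$ and increasing $\lambda$ if needed. The errors of $\check m$ and $\theta\check v$ are then $O_p(n^{-\rho'/2})=o_p(a_n)$. As $m'=(r'-mv')/v$, (i) follows.

In both cases we also obtain

$$\hat m^{(k)}-m^{(k)}(x)-b_n=\frac1{Nv(x)}\sum_{i\le N}\{V_i-EV_i-m(x)(V_i'-EV_i')\}+o_p(a_n), \tag{20}$$

with a deterministic $b_n=O(h^{s-k})$.

**Step 5: normality.** Keep only the terms with $j,l\le J$, and multiply the summands of (20) by $h^{k+1/2}$. The resulting variables are $O(h^{-1/2})$ and depend on $J+2$ consecutive subjects. By (18) with $h'=2^Jh$, the sum of their absolute covariances at nonzero lags tends to $0$. By (A5), their variance tends to $v(x)^2\sigma_J^2/\theta$, where $\sigma_J^2$ is $\sigma^2$ with $Q_0$ truncated in the same way.

Split the sum into alternating blocks of lengths $\lfloor(nh)^{1/3}\rfloor$ and $\lfloor(nh)^{1/4}\rfloor$. The short blocks and the remainder have total variance $o(n)$.

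By the inequality of Volkonskii and Rozanov (1959), the joint characteristic function of the long blocks differs from the product of its marginals by at most $16N\alpha(\lfloor(nh)^{1/4}\rfloor-J-1)$. This tends to $0$ if $\lambda>4/(1-\gamma)$. Each long block is bounded by $C(nh)^{1/3}h^{-1/2}=o(n^{1/2})$, so Lindeberg's condition holds. The truncated version of (20), divided by $a_n$, therefore converges to $N(0,\sigma_J^2)$.

By (19), the omitted terms, divided by $a_n$, have a standard deviation that tends to $0$ as $J\to\infty$, uniformly in $n$. By (5) and (12), the series for $Q_0$ converges in $L^2(P\otimes du)$, so $\sigma_J^2\to\sigma^2<\infty$. This proves (ii). ∎

### 4.3. Proof of Theorem 3

Here the lifetimes are i.i.d. with law $F$, and $(L,G)=(L_0,G_0)$. Put $h=n^{-1/(2s+1)}$ and $\gamma_0=\min(s,1)/(14s+7)$.

**Lemma 2.** *Let $\Delta(u)=\Delta(u;Y_1,\dots,Y_J)$, $u\in\mathbb R$, be real and possibly dependent on $n$. Suppose that, for large $n$:*

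- *$E\Delta(u)=0$ and $\int\Delta(u)\,du=0$;*
- *the Hölder seminorm of order $s$ of $u\mapsto\Delta(u)\in L^2$ is at most $1$;*
- *$\int\langle\Delta(u),\mathcal I\Delta(u)\rangle du\le1/5$;*
- *$J=O(\log n)$ and $|\Delta(u)|\le n^{\gamma_0}I(|u|\le n^{\gamma_0})$.*

*Then (8) holds with $A_n=|\langle\Delta^{(k)}(0),f\rangle|/2$.*

*Proof.* Under $P_0$, let the $X_i$ be i.i.d. uniform and independent of the lifetimes. Under $P_1$, let them be independent given the lifetimes, with densities

$$1+h^s\Delta((\cdot-x)/h;\,Y_{i+1},\dots,Y_{i+J}).$$

In both models $v\equiv1$, and the two values of $m^{(k)}(x)$ differ by $n^{-\rho/2}\langle\Delta^{(k)}(0),f\rangle$.

The size and the support of the perturbation tend to $0$ polynomially in $n$, so (A2)–(A5) hold for large $n$. Under $P_1$ we have $\alpha(j)=0$ for $j>J$. Replacing $X_{1-J},\dots,X_0$ by independent uniform variables makes the past independent of the future. Thus $\alpha(1)\le CJh^sn^{\gamma_0}=o(J^{-\lambda})$, and (A1) holds too.

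Reveal the whole sequence $\mathbf O$ together with $\tilde X_1,\dots,\tilde X_n$. Let $\mathbf Y_i$ be the $J$ lifetimes that follow the $i$th recorded subject. With the $\tilde X_i$ held fixed, the likelihood ratio is

$$E\Big[\prod_{i\le n}\{1+h^s\Delta((\tilde X_i-x)/h;\mathbf Y_i)\}\,\Big|\,\mathbf O\Big].$$

Take a second copy of the population, conditionally independent of the first given $\mathbf O$. Since $nh^{2s+1}=1$, the second moment of the likelihood ratio under $P_0$ is

$$E\prod_{i\le n}(1+\Xi_i/n),\qquad \Xi_i=\int\Delta(u;\mathbf Y_i)\Delta(u;\mathbf Y_i')\,du.$$

The pairs of corresponding cycles in the two copies are i.i.d., and $\Xi_i$ depends only on the pairs $i+1,\dots,i+J$. Moreover $|\Xi_i|\le2n^{3\gamma_0}$ and $E\Xi_i=\int\langle\Delta(u),\mathcal I\Delta(u)\rangle du$.

Use $1+y\le e^y$, apply Hölder's inequality over the residue classes modulo $J$, and apply Hoeffding's lemma within each class. The second moment is at most

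$$\exp(1/5+CJn^{6\gamma_0-1})<5/4$$

for large $n$. The total variation distance is then at most $1/4$, and the two-point argument gives (8). ∎

Fix a smooth function $\Lambda$ supported in $[-1,1]$, with $\int\Lambda=0$, $\Lambda^{(k)}(0)>0$, $\int\Lambda^2\le1/10$ and Hölder seminorm of order $s$ at most $1/2$.

*Proof of (i).* Let $f_l$ be the projection of $f$ on the part of the spectrum of $\mathcal I$ in $(2^{-l-1},2^{-l}]$. The $f_l$ are centred, because $\mathcal I1=1$ and $Ef=0$. For a large $l_0$, put $t_l=2^{l/(2s+1)}$ and

$$B^2=\sum_{l\le l_0}2^{l\rho}\|f_l\|^2,\qquad \Delta(u)=B^{-1}\sum_{l\le l_0}2^{l\rho/2}t_l^s\Lambda(u/t_l)f_l.$$

By orthogonality, the Hölder seminorm of $\Delta$ is at most $1/2$ and $\int\langle\Delta,\mathcal I\Delta\rangle du\le1/10$. Also $\langle\Delta^{(k)}(0),f\rangle=B\Lambda^{(k)}(0)$.

Approximate the $f_l$ in $L^2$ by bounded centred functions of finitely many coordinates. This changes the three quantities arbitrarily little, so Lemma 2 applies. As $l_0\to\infty$, the limit of $B^2$ is at least $\mathcal J(\rho)/2$. This proves (i) with $c=\Lambda^{(k)}(0)/3$.

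*Proof of (ii).* Let $\kappa_*\in(0,\rho)$ solve $\Psi(\kappa_*)=1$, and fix $0<\epsilon<\min\{\kappa_*,(\rho-\kappa_*)/6\}$. Let $\nu$ be the spectral measure of $-\log\mathcal I$ at $f$. Since $\Psi$ is convex and $\Psi(0+)=0$, Theorem 1 gives

$$\int e^{(\kappa_*-\epsilon)y}\nu(dy)<\infty.$$

For a lower bound on the tail, tilt the law of $S$ by the martingale $e^{\kappa_*S_y-y}$. Under the tilted law, $S$ is a subordinator with finite positive mean, and

$$P(S_{\mathcal E}\in A)=\int_0^\infty\tilde E(e^{-\kappa_*S_y};S_y\in A)\,dy.$$

The law of large numbers and the boundedness of $\log U$ now give, for large $t$,

$$\nu[t,(1+\epsilon)t]\ge ce^{-(\kappa_*+\epsilon)t}.$$

Put $\varphi(y)=\exp\{-(y-t)^2/(\epsilon t)\}$ and $g=\varphi(-\log\mathcal I)f$. We have $\varphi\ge e^{-\epsilon t}$ on $[t,(1+\epsilon)t]$. Also $\varphi(y)^2e^{-\tau y}\le e^{-\tau t+\epsilon t/2}$ for $0\le\tau\le2$. Hence

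$$\langle g,f\rangle\ge ce^{-(\kappa_*+2\epsilon)t},\qquad \|g\|^2\le Ce^{-(\kappa_*-2\epsilon)t},\qquad \langle g,\mathcal Ig\rangle\le Ce^{-(1+\kappa_*-2\epsilon)t}. \tag{21}$$

By (11), $g$ is the average of $e^{\mathrm i\tau t}\mathsf k_{\mathrm i\tau}$ over $\tau\sim N(0,2/(\epsilon t))$. Restricting to $|\tau|\le H$, for a large constant $H$, changes $g$ by $O(e^{-2t})$ in $L^2$. On this range, (9) bounds $\|z_{\mathrm i\tau}\|$ away from $1$. Cutting each series $\mathsf k_{\mathrm i\tau}$ after $J=\lceil Ct\rceil$ terms therefore costs another $O(e^{-2t})$.

Let $\tilde g$ be the real part of the result. It is a centred function of $Y_1,\dots,Y_J$ and still satisfies (21). By Lemma 1(e), $|\tilde g|\le e^{Ct}$.

Now take $t=c_1\log n$, $t_*=e^{t/(2s+1)}$ and

$$\Delta(u)=c_2\,e^{(\kappa_*/2-\epsilon)t}\,t_*^s\,\Lambda(u/t_*)\,\tilde g.$$

For small $c_1$ and $c_2$, the conditions of Lemma 2 hold. By (21),

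$$\langle\Delta^{(k)}(0),f\rangle\ge c\exp\big[\{(\rho-\kappa_*)/2-3\epsilon\}t\big],$$

which grows as a positive power of $n$. ∎
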